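# A Short Proof of Global Convergence for the Truncated Descent HS Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Zhang (2009) introduced a truncated three-term Hestenes–Stiefel (HS) method. They showed that it gives $\liminf\|g_k\|=0$ under the strong Wolfe line search, provided that the level set is bounded and the gradient is Lipschitz continuous near it. Their argument estimates the variation of the normalized search directions and then products over blocks of iterations. We replace these estimates by one inequality, taken at an iterate whose distance from a cluster point is locally maximal. The resulting proof is self-contained. It needs only a continuously differentiable function, a bounded level set and the standard Wolfe line search.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, with gradient $g$. Conjugate gradient methods for the problem

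$$\min_{x\in\mathbb R^n} f(x) \tag{1.1}$$

generate iterates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0,\quad k\ge 0. \tag{1.2}$$

We write $g_k=g(x_k)$, $s_k=\alpha_kd_k$ and $y_k=g_{k+1}-g_k$, and all norms are Euclidean. A method stops when it reaches a stationary point, so we assume that $g_k\neq0$ for every $k$.

Given $0<\delta<\sigma<1$, the Wolfe line search [1] accepts $\alpha_k$ when

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k, \tag{1.3}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{1.4}$$

The strong Wolfe line search requires (1.3) and $|g_{k+1}^Td_k|\le-\sigma g_k^Td_k$, which implies (1.4). The HS parameter [2] and its nonnegative part are

$$\beta_k^{\rm HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{\rm HS+}=\max\{\beta_k^{\rm HS},0\}. \tag{1.5}$$

Powell observed that the Polak–Ribière–Polyak (PRP) method turns toward steepest descent after a short step [3], and he later suggested keeping its parameter nonnegative [4]. From these ideas, Gilbert and Nocedal [5] developed the standard convergence proof for nonconvex functions. It assumes that the gradients stay away from zero and has four stages.

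1. Zoutendijk's condition gives $\sum\|d_k\|^{-2}<\infty$.
2. The unit vectors $u_k=d_k/\|d_k\|$ satisfy $\sum\|u_{k+1}-u_k\|^2<\infty$.
3. The total length of the steps in a late block of iterations is bounded.
4. Products of the parameters over such blocks limit the growth of $\|d_k\|$, contradicting the first stage.

Hager and Zhang [6] gave a streamlined form of this scheme. Cheng and Zhang [7] proposed a new truncation of the three-term HS method of L. Zhang [8]. Their main result [7, Theorem 2.5] follows the same scheme and refers to [6] to complete the last stage. Narushima, Yabe and Ford [9] carried the scheme over to a general family of three-term methods with the Wolfe line search. All earlier proofs known to us that apply to the Cheng–Zhang method are of this type.

Our proof uses none of the four stages. It rests on a lemma that compares three consecutive iterates, and it involves no infinite series, normalized directions or blocks of iterations. It also dispenses with Lipschitz continuity.

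Several ingredients are not new. We use Powell's observation on short steps, and we split $d_k$ into a nonnegative multiple of $d_{k-1}$ and a bounded remainder, as in [5, 6]. Combining (1.4) with uniform continuity of the gradient is classical. Li, Ni and Zhang [10] have also treated non-Lipschitz gradients, for a different method that enforces an angle condition. The lemma is a discrete form of the familiar fact that a curve must bend where it is farthest from a given point. We have not seen this fact used in the analysis of conjugate gradient methods.

Section 2 states the method and proves the lemma and the convergence theorem. It closes with a second application of the lemma, which is not needed for the main result. Since the algorithm is unchanged, we refer to [7] for numerical experiments.

## 2. Global Convergence Analysis

Fix $c>0$. The method of Cheng and Zhang [7, (2.26)] takes $d_0=-g_0$ and, for $k\ge1$,

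$$
d_k=\begin{cases}
-g_k, & \text{if } |g_k^Ty_{k-1}|<c\|g_k\|^2,\\[4pt]
-g_k+\beta_k^{\rm HS+}\left(d_{k-1}-\dfrac{g_k^Td_{k-1}}{g_k^Ty_{k-1}}\,y_{k-1}\right), & \text{otherwise.}
\end{cases} \tag{2.1}
$$

The vector in parentheses is orthogonal to $g_k$. Together with (1.4), this gives

$$g_k^Td_k=-\|g_k\|^2,\qquad d_k^Ty_k\ge(1-\sigma)\|g_k\|^2>0. \tag{2.2}$$

By induction, $\beta_k^{\rm HS}$ is therefore well defined and has the sign of $g_k^Ty_{k-1}$. Hence (2.1) can be written as

$$
d_k=\begin{cases}
-g_k, & \text{if } g_k^Ty_{k-1}<c\|g_k\|^2,\\
-g_k-\theta_ky_{k-1}+\beta_k^{\rm HS}d_{k-1}, & \text{otherwise,}
\end{cases} \tag{2.3}
$$

where $\beta_k^{\rm HS}\ge0$ in the second case and, by (2.2),

$$\theta_k=\frac{g_k^Td_{k-1}}{d_{k-1}^Ty_{k-1}}=1-\frac{\|g_{k-1}\|^2}{d_{k-1}^Ty_{k-1}}\in\left[-\frac{\sigma}{1-\sigma},\,1\right). \tag{2.4}$$

Apart from continuous differentiability, we impose one condition on $f$.

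**Assumption 2.1.** The set $\Omega$ of all points $x$ with $f(x)\le f(x_0)$ is bounded.

Then $\Omega$ is compact. On $\Omega$, the function $f$ is bounded below, $g$ is uniformly continuous, and $\|g\|\le\gamma$ for some constant $\gamma$. By (1.3) and (2.2), all iterates lie in $\Omega$. With $M=\gamma+2\gamma/(1-\sigma)$, relations (2.3) and (2.4) show that every direction has the form

$$d_k=v_k+\beta_kd_{k-1},\qquad \|v_k\|\le M,\quad \beta_k\ge0\qquad(k\ge1). \tag{2.5}$$

The following lemma holds for any iteration of this form and makes no reference to $f$.

**Lemma 2.2.** *Let $\{x_k\}\subset\mathbb R^n$ satisfy (1.2) and (2.5) for some constant $M$, and let $\|x_i-x_j\|\le B$ for all $i,j$. Then either $\{x_k\}$ converges, or*

$$\|s_k\|^2\le 2BM\alpha_k\quad\text{for infinitely many }k. \tag{2.6}$$

*Proof.* Suppose that $\{x_k\}$ does not converge. Choose a cluster point $z$ and put $r_k=\|x_k-z\|$. We claim that infinitely many $k$ satisfy

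$$r_{k-1}\le r_k\quad\text{and}\quad r_{k+1}\le r_k. \tag{2.7}$$

If not, then for all large $k$ the inequality $r_{k-1}\le r_k$ forces $r_k<r_{k+1}$, so $\{r_k\}$ is eventually monotone. It has a subsequence tending to zero, so $x_k\to z$, which was excluded.

Take $k$ as in (2.7) and put $w=x_k-z$, so that $\|w\|\le B$. The two inequalities read $\|w-s_{k-1}\|\le\|w\|$ and $\|w+s_k\|\le\|w\|$. Squaring the first gives $w^Td_{k-1}\ge0$. Squaring the second and using (2.5) gives

$$\|s_k\|^2\le-2\alpha_kw^Td_k=-2\alpha_k\left(w^Tv_k+\beta_kw^Td_{k-1}\right)\le-2\alpha_kw^Tv_k\le2BM\alpha_k. \qquad\square$$

We can now prove the main result. It contains [7, Theorem 2.5], which assumes in addition a Lipschitz continuous gradient near $\Omega$ and the strong Wolfe line search.

**Theorem 2.3.** *Let $f$ be continuously differentiable and satisfy Assumption 2.1. Let $\{x_k\}$ be generated by (1.2) and (2.1), with $c>0$ and with step lengths satisfying (1.3) and (1.4). Then*

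$$\liminf_{k\to\infty}\|g_k\|=0. \tag{2.8}$$

*Proof.* Suppose instead that $\|g_k\|\ge\varepsilon>0$ for all $k$.

*Step 1. Some steps are short.* The sequence $\{f(x_k)\}$ is decreasing and bounded below, so (1.3) and (2.2) give

$$\delta\varepsilon^2\alpha_k\le f(x_k)-f(x_{k+1})\longrightarrow0.$$

Thus $\alpha_k\to0$. In either case of Lemma 2.2, there is then an infinite set $K$ of indices $k$ along which $s_{k-1}\to0$.

*Step 2. A short step causes a restart.* By uniform continuity, $y_{k-1}\to0$ along $K$. For large $k\in K$ we therefore have $\|y_{k-1}\|<c\varepsilon\le c\|g_k\|$. Hence $|g_k^Ty_{k-1}|<c\|g_k\|^2$, and $d_k=-g_k$.

*Step 3. The restart violates the line search.* For these $k$ we have $\|s_k\|\le\gamma\alpha_k\to0$, so $y_k\to0$ along $K$ as well. But (2.2) with $d_k=-g_k$ and the Cauchy–Schwarz inequality give

$$\|y_k\|\ge(1-\sigma)\|g_k\|\ge(1-\sigma)\varepsilon,$$

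a contradiction. $\square$

Step 2 uses the threshold $c>0$. When the gradient is Lipschitz continuous, Lemma 2.2 also replaces the four classical stages for methods that have no such threshold.

**Theorem 2.4.** *Let $f$ be continuously differentiable and satisfy Assumption 2.1, and let $g$ be Lipschitz continuous on $\Omega$ with constant $L$. Let $\{x_k\}$ satisfy (1.2)–(1.4), with $g_k^Td_k\le-\kappa\|g_k\|^2$ for some $\kappa>0$ and all $k$. Assume that, if $\inf_k\|g_k\|>0$, there are constants $M$ and $C$ such that (2.5) holds with $\beta_k\le C\|s_{k-1}\|$. Then (2.8) holds.*

*Proof.* Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$. As before, the iterates lie in $\Omega$, and $\delta\kappa\varepsilon^2\alpha_k\le f(x_k)-f(x_{k+1})$ gives $\alpha_k\to0$. By (1.4),

$$(1-\sigma)\kappa\varepsilon^2\le d_k^Ty_k\le L\alpha_k\|d_k\|^2, \tag{2.9}$$

so $\|d_k\|\to\infty$. The hypothesis on $\beta_k$ gives

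$$\|d_{k+1}\|\le M+C\|s_k\|\,\|d_k\|. \tag{2.10}$$

If $\{x_k\}$ converges, then $s_k\to0$. Hence $\|d_{k+1}\|\le M+\frac12\|d_k\|$ for large $k$, and $\{d_k\}$ is bounded.

Otherwise, apply Lemma 2.2 with $B$ the diameter of $\Omega$. For infinitely many $k$ we have $\|s_k\|\|d_k\|=\|s_k\|^2/\alpha_k\le2BM$, and then (2.10) gives $\|d_{k+1}\|\le M+2BCM$. Both cases contradict $\|d_k\|\to\infty$. $\square$

**Remark 2.5.** Assume a bounded level set, a gradient that is Lipschitz continuous on it, Wolfe steps and $g_k^Td_k\le-\kappa\|g_k\|^2$. If $\|g_k\|\ge\varepsilon>0$ for all $k$, then $|g_k^Ty_{k-1}|\le\gamma L\|s_{k-1}\|$ and the first inequality in (2.9) yield

$$\beta_k^{\rm HS+}\le\frac{\gamma L}{(1-\sigma)\kappa\varepsilon^2}\|s_{k-1}\|,\qquad
\beta_k^{\rm PRP+}:=\frac{\max\{g_k^Ty_{k-1},0\}}{\|g_{k-1}\|^2}\le\frac{\gamma L}{\varepsilon^2}\|s_{k-1}\|.$$

Theorem 2.4 therefore covers the method (2.3) with $c=0$, for which (2.2), (2.4) and (2.5) remain valid. With $v_k=-g_k$, it also recovers, under these assumptions, the convergence of the PRP+ and HS+ methods established by Gilbert and Nocedal [5].
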